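# A 19/27-Approximation for the Planar Three-Index Assignment Problem via Sparsity of Extreme Points

Claude

*Autonomous unpublished manuscript*

## Abstract

We give a deterministic polynomial time algorithm with performance guarantee $19/27\approx 0.7037$ for the maximum weight planar three-index assignment problem with inequality constraints. The guarantee holds relative to the natural linear programming relaxation. The best previous guarantee for general weights was $0.669$, due to Katz-Rogozhnikov and Sviridenko. Our algorithm rounds an optimal extreme point once in each of the three coordinate directions and returns the best result. The analysis combines the sparsity of extreme points with one elementary inequality and needs no computer verification.

## 1 Introduction

Let $V_1,V_2,V_3$ be index sets of size $n$, and let every triple $t\in T=V_1\times V_2\times V_3$ have a rational weight $w_t\ge 0$. A *line of direction* $a\in\{1,2,3\}$ is a set of $n$ triples obtained by varying the $a$-th index and fixing the other two. We write $\mathcal L_a$ for the set of these lines and put $\mathcal L=\mathcal L_1\cup\mathcal L_2\cup\mathcal L_3$. An *assignment* is a set of triples that meets each line at most once.

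The planar three-index assignment problem asks for an assignment of maximum weight:

$$\max \sum_{t\in T} w_tx_t, \tag{1}$$

$$\sum_{t\in \ell}x_t\le 1,\qquad \ell\in\mathcal L, \tag{2}$$

$$x_t\in\{0,1\},\qquad t\in T. \tag{3}$$

Let $P$ be the polytope defined by (2) and $x\ge0$. We denote the optimum of (1)–(3) by $OPT$ and the maximum of (1) over $P$ by $LP$. Assuming $w\ge 0$ loses nothing, because triples of negative weight can be discarded. We do not consider the variant in which (2) holds with equality.

**Problem Motivation and Applications:** If the three indices are read as row, column and symbol, an assignment is a partial Latin square. The case of $\{0,1\}$-weights therefore includes the Latin Square Extension problem, which asks to fill as many empty cells of a given partial Latin square as possible. Such questions arise in timetabling [14] and in wavelength routing [17]. General weights model the allocation of items to agents over several rounds [16].

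**Previous Work:** The problem is NP-hard [8] and APX-hard [13]. For Latin Square Extension, Kumar, Russell and Sundaram [17] obtained the guarantee $1/2$. Gomes, Regis and Shmoys [12] reached $1-e^{-1}$ by randomized rounding, and this bound extends to general weights (see [15, 16]). The work closest to ours is that of Katz-Rogozhnikov and Sviridenko [15]. Their randomized algorithm has expected weight at least $0.669\cdot LP$ for general weights, where the constant comes from a numerical minimization.

A second group of results treats the problem as a special case of 3-set packing, with the lines as ground elements. For $\{0,1\}$-weights this gave $2/3-\varepsilon$ in [13], and it now gives $3/4-\varepsilon$ by the local search algorithms of Cygan [4] and of Fürer and Yu [10]. For general weights, the guarantee for 3-set packing has risen from $1/2-\varepsilon$ [2] through $1/1.786$ [18] and $1/1.6908$ [19] to the recent $2/3-\varepsilon$ of Wang, Yu and Yu [20]. To our knowledge, $0.669$ has thus remained the best guarantee for (1)–(3) with general weights.

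**Contention Resolution and Extreme Points:** The rounding in [12, 15] draws an independent random matching for each value of one index and then resolves conflicts between the matchings. We use the same first step. Elaborate rules for the second step were developed in [6, 15]. We simply keep the heaviest of the conflicting triples, as Fleischer, Goemans, Mirrokni and Sviridenko [7] do for separable assignment problems. With at most $d$ competitors, this rule retains a fraction $1-(1-1/d)^d$ of the value, a bound familiar from [1, 7, 11].

Our other ingredient is that an extreme point has no more nonzero variables than there are constraints containing them. For hypergraph matchings this fact was used by Füredi [9] and by Chan and Lau [3]. Our contribution is a charging argument that joins the two ingredients. It shows that, averaged over the three directions, an extreme point satisfies the bound for $d=3$, although individual lines may contain many more than three competitors.

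**Our Results:** Our main result is the following.

**Theorem 1** *There is a deterministic polynomial time algorithm that, for every instance of (1)–(3), finds an assignment of weight at least $\frac{19}{27}LP\ge\frac{19}{27}OPT$.*

The algorithm solves one linear program and $3n$ bipartite matching problems. The improvement in the approximation ratio concerns general weights. For $\{0,1\}$-weights the ratio $3/4-\varepsilon$ of local search remains better, but it is measured against $OPT$ rather than $LP$.

Theorem 1 also makes progress on the question in [15] of matching the integrality gap. Together with a standard odd cycle example, it places the infimum of $OPT/LP$ between $19/27$ and $6/7$. Finally, we show that $19/27$ is the exact worst-case constant for the expected weight of our roundings, when they start from an arbitrary optimal extreme point.

Section 2 describes the algorithm, and Section 3 explains the idea of the analysis. Section 4 states the sparsity of extreme points in the form we need, and Section 5 proves an inequality for a single line. Section 6 combines the two, and Section 7 concludes. The appendices contain a one-variable estimate and the tight example.

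## 2 Basic Algorithm

We first compute an optimal solution $y$ of the relaxation that is an extreme point of $P$. This takes polynomial time. Let $E=\{t\in T: y_t>0\}$ be its support, and write $y(U)=\sum_{t\in U}y_t$. Fix a total order $\prec$ on $T$ in which the weights are nonincreasing.

A *plane of direction* $a$ is a set of $n^2$ triples obtained by fixing the $a$-th index. Each line of direction $a$ meets each such plane in exactly one triple. Every other line is contained in one such plane.

The triples of a plane are the edges of a copy of $K_{n,n}$, whose vertices are the lines inside the plane. The restriction of $y$ to the plane is a fractional matching in this graph, and hence a convex combination of matchings. The *rounding in direction* $a$ has two steps.

1. Independently for each plane of direction $a$, draw a matching that contains each triple $t$ of the plane with probability $y_t$.
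2. On each line of direction $a$ that contains a drawn triple, keep only the first drawn triple in the order $\prec$.

To express the value of the result, define for $x\in[0,1]^T$

$$\Phi_a(x)=\sum_{\ell\in\mathcal L_a}\ \sum_{t\in\ell}w_tx_t\prod_{t'\in\ell,\ t'\prec t}(1-x_{t'}).$$

For $U\subseteq E$ and $\theta\ge0$, let

$$p(U)=1-\prod_{t\in U}(1-y_t),\qquad E_\theta=\{t\in E: w_t>\theta\}.$$

**Lemma 1** *The rounding in direction $a$ returns an assignment. Its expected weight is*

$$\Phi_a(y)=\int_0^\infty\sum_{\ell\in\mathcal L_a}p(E_\theta\cap\ell)\,d\theta. \tag{4}$$

*Proof.* Step 1 enforces (2) for the lines outside $\mathcal L_a$, and Step 2 enforces it for the lines in $\mathcal L_a$.

The triples of a line $\ell\in\mathcal L_a$ lie in different planes of direction $a$, so they are drawn independently. A triple is kept exactly when it is drawn and no earlier triple of $\ell$ is drawn. Hence the expected weight is $\Phi_a(y)$.

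The weight kept on $\ell$ exceeds $\theta$ exactly when some triple of $E_\theta\cap\ell$ is drawn. This has probability $p(E_\theta\cap\ell)$. Integrating over $\theta$ and summing over $\ell$ gives (4). □

The method of conditional expectations removes the randomness.

**Lemma 2** *For each $a$, an assignment of weight at least $\Phi_a(y)$ can be found in deterministic polynomial time by solving $n$ maximum weight bipartite matching problems.*

*Proof.* Start with $x=y$ and process the planes of direction $a$ one at a time. Each line in $\mathcal L_a$ meets the current plane once. Thus $\Phi_a$ is an affine function of the variables in this plane when all other variables are fixed. Its coefficients can be computed in polynomial time.

Replace the restriction of $x$ to the plane by the incidence vector of a matching that maximizes this affine function. The old restriction was a convex combination of matchings, so $\Phi_a(x)$ does not decrease.

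After $n$ steps, $x$ is integral and forms a matching in each plane of direction $a$. Applying Step 2 gives an assignment of weight $\Phi_a(x)\ge\Phi_a(y)$. □

Our algorithm applies Lemma 2 for $a=1,2,3$ and returns the heaviest of the three assignments.

## 3 Intuition Behind the Use of Extreme Points

This section is informal, and the proofs do not depend on it.

**Why an extreme point helps.** Suppose all weights equal one. The solution $y_t=1/n$ is optimal, and its rounding retains only a fraction $1-(1-1/n)^n\approx1-e^{-1}$ in every direction. An extreme point cannot look like this. It has at most $3n^2$ nonzero variables, and each lies on three of the $3n^2$ lines. So the average line contains at most three of them. A line with three values $1/3$ is hit with probability $1-(2/3)^3=19/27$. Since the count controls only the average over all lines, we try all three directions.

**Handling the weights.** The heavy triples could be concentrated on crowded lines, so a single global count is not enough. However, the same count applies to every subset of the support. By (4), we may therefore treat each set $E_\theta$ as a separate unweighted instance.

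**Handling small values.** We want lines with fewer than three triples to compensate lines with more. A line whose only triple has a tiny value has little to give. We therefore count a triple with multiplicity $\min\{y_t,1/6\}$. Large triples all count equally, and small ones count in proportion to their values.

## 4 Sparsity of Extreme Points

**Lemma 3** *Every set $S\subseteq E$ meets at least $|S|$ lines.*

*Proof.* Suppose $S$ meets fewer than $|S|$ lines. Then the homogeneous system $\sum_{t\in\ell}z_t=0$, $\ell\in\mathcal L$, has a nonzero solution $z$ supported on $S$. Since $y$ is positive on $S$, both $y+\varepsilon z$ and $y-\varepsilon z$ belong to $P$ for small $\varepsilon>0$. This contradicts the choice of $y$ as an extreme point. □

Let $h_t=\min\{y_t,1/6\}$. We define the *excess* of a set $U\subseteq E$ as

$$\Delta(U)=\sum_{t\in U}h_t-3\max_{t\in U}h_t,$$

where the maximum over the empty set is zero. For example, a set of $d\ge1$ triples with values at least $1/6$ has excess $(d-3)/6$.

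**Lemma 4** *For every $S\subseteq E$ we have $\sum_{\ell\in\mathcal L}\Delta(S\cap\ell)\le0$.*

*Proof.* For $\sigma\ge0$, let $S^\sigma=\{t\in S:h_t>\sigma\}$. A line $\ell$ meets $S^\sigma$ exactly when $\max_{t\in S\cap\ell}h_t>\sigma$. Applying Lemma 3 to each $S^\sigma$, we obtain

$$\sum_{t\in S}h_t=\int_0^\infty|S^\sigma|\,d\sigma\le\int_0^\infty\bigl|\{\ell\in\mathcal L:\ell\cap S^\sigma\ne\emptyset\}\bigr|\,d\sigma=\sum_{\ell\in\mathcal L}\max_{t\in S\cap\ell}h_t.$$

Every triple lies on exactly three lines. Therefore

$$\sum_{\ell\in\mathcal L}\Delta(S\cap\ell)=3\sum_{t\in S}h_t-3\sum_{\ell\in\mathcal L}\max_{t\in S\cap\ell}h_t\le0. \qquad\square$$

## 5 Estimating $p(U)$

We now show that any shortfall of a line below the ratio $19/27$ is bounded by a fixed multiple of its excess. We need two technical lemmas.

**Lemma 5** *If $0\le u\le1/6$ and $0\le q\le1-u$, then*

$$(1-u)e^{-q}\le 1-\frac{19}{27}(u+q)+\frac4{27}(q-2u).$$

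*Proof.* The right hand side equals $1-u-\frac59q$. The left hand side is convex in $q$, so it suffices to check the two endpoints. At $q=0$ we have equality. At $q=1-u$ the claim is $e^{-(1-u)}\le4/9$, which holds because $e^{5/6}>9/4$. □

**Lemma 6** *For $m\in\{1,\dots,5\}$ and $0\le r\le1$,*

$$\left(\frac{m-1+r}{m}\right)^me^{-r}\le\frac{18+2m+12r}{81}.$$

Lemma 6 is proved in Appendix A. The next lemma is the main one of this section.

**Lemma 7** *If $U\subseteq E$ and $y(U)\le1$, then*

$$p(U)\ge\frac{19}{27}\,y(U)-\frac4{27}\,\Delta(U).$$

*Proof.* The claim is trivial for $U=\emptyset$. Otherwise, we must prove

$$\prod_{t\in U}(1-y_t)\le1-\frac{19}{27}\,y(U)+\frac4{27}\,\Delta(U). \tag{5}$$

Call a triple *large* if $y_t>1/6$, and let $m$ be the number of large triples in $U$. Since $y(U)\le1$, we have $m\le5$.

Suppose first that $m=0$. Put $u=\max_{t\in U}y_t$ and $q=y(U)-u$. Then $\Delta(U)=q-2u$, and the product in (5) is at most $(1-u)e^{-q}$. So (5) follows from Lemma 5.

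Now suppose that $m\ge1$. Let $b$ be the total value of the large triples in $U$, and let $r=y(U)-b$. Then

$$\frac m6\le b\le1-r,\qquad \Delta(U)=r+\frac{m-3}{6}.$$

We bound the factors of the large triples by the arithmetic-geometric mean inequality, and the other factors by $1-y_t\le e^{-y_t}$. It then suffices to show

$$\left(1-\frac bm\right)^me^{-r}\le1-\frac{19}{27}(b+r)+\frac4{27}\left(r+\frac{m-3}6\right). \tag{6}$$

Fix $m$ and $r$. On the interval $m/6\le b\le1-r$, the left hand side of (6) is convex in $b$ and the right hand side is affine. Hence we only need to check the endpoints.

1. Let $b=m/6$. Put $u=1/6$ and $q=r+(m-1)/6$. Then $u+q=b+r\le1$ and $q-2u=r+(m-3)/6$. The left hand side of (6) is $(5/6)^me^{-r}\le(1-u)e^{-q}$. So (6) follows from Lemma 5.

2. Let $b=1-r$. The right hand side of (6) is
$$\frac8{27}+\frac{4r}{27}+\frac{2(m-3)}{81}=\frac{18+2m+12r}{81}.$$
So (6) is exactly Lemma 6. □

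## 6 Estimating the Performance Guarantee

*Proof of Theorem 1.* Fix $\theta\ge0$. By (2), Lemma 7 applies to $E_\theta\cap\ell$ for every line $\ell$. Summing over the lines of all three directions and using Lemma 4, we get

$$\sum_{\ell\in\mathcal L}p(E_\theta\cap\ell)\ \ge\ \frac{19}{27}\cdot3\,y(E_\theta)-\frac4{27}\sum_{\ell\in\mathcal L}\Delta(E_\theta\cap\ell)\ \ge\ 3\cdot\frac{19}{27}\,y(E_\theta).$$

We have $\int_0^\infty y(E_\theta)\,d\theta=\sum_tw_ty_t=LP$. Integrating over $\theta$ and applying Lemma 1 therefore gives

$$\Phi_1(y)+\Phi_2(y)+\Phi_3(y)\ge3\cdot\frac{19}{27}\,LP. \tag{7}$$

So $\Phi_a(y)\ge\frac{19}{27}LP$ for at least one direction $a$. By Lemma 2, the algorithm finds an assignment of at least this weight. □

**Corollary 1** *The infimum of $OPT/LP$ over all instances with $LP>0$ lies in $[19/27,\,6/7]$.*

*Proof.* The lower bound is Theorem 1. For the upper bound we use an odd cycle, a standard source of fractional solutions (see [5] for the polyhedral background). Writing $ijk$ for $(i,j,k)$, give weight one to the triples

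$$111,\ 211,\ 221,\ 222,\ 322,\ 312,\ 112$$

and weight zero to all others. Two of these triples share a line exactly when they are consecutive in the cyclic order shown. Hence $OPT=3$, while giving each of them the value $1/2$ shows that $LP\ge7/2$. □

The constant in (7) cannot be increased, even if the average over the directions is replaced by the maximum.

**Proposition 1** *For every $\varepsilon>0$ there are an instance with $\{0,1\}$-weights and $LP>0$, and an optimal extreme point $y$, such that $\Phi_a(y)\le(19/27+\varepsilon)LP$ for $a=1,2,3$.*

The proof is in Appendix B. The proposition concerns the expectations $\Phi_a(y)$ only. The procedure of Lemma 2 may do better on these instances.

## 7 Conclusion

Starting from an extreme point and trying all three directions raises the guarantee of independent rounding from $1-e^{-1}$ to $19/27$. The exact integrality gap remains open. So does the question whether general weights allow the ratio $3/4-\varepsilon$ known for $\{0,1\}$-weights. Our analysis takes no credit for the lines that become free when conflicts are resolved, whereas the gain in [15] comes from reusing them. It would be interesting to combine the two effects.

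## References

[1] A. Ageev and M. Sviridenko, Pipage rounding: a new method of constructing algorithms with proven performance guarantee, J. Comb. Optim. 8 (2004), 307–328.

[2] P. Berman, A $d/2$ approximation for maximum weight independent set in $d$-claw free graphs, Nordic J. Comput. 7 (2000), 178–184.

[3] Y. H. Chan and L. C. Lau, On linear and semidefinite programming relaxations for hypergraph matching, Math. Program. 135 (2012), 123–148.

[4] M. Cygan, Improved approximation for 3-dimensional matching via bounded pathwidth local search, FOCS 2013.

[5] R. Euler, R. Burkard and R. Grommes, On Latin squares and the facial structure of related polytopes, Discrete Math. 62 (1986), 155–181.

[6] U. Feige and J. Vondrák, Approximation algorithms for allocation problems: improving the factor of $1-1/e$, FOCS 2006, 667–676.

[7] L. Fleischer, M. Goemans, V. Mirrokni and M. Sviridenko, Tight approximation algorithms for maximum separable assignment problems, Math. Oper. Res. 36 (2011), 416–431.

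[8] A. Frieze, Complexity of a 3-dimensional assignment problem, European J. Oper. Res. 13 (1983), 161–164.

[9] Z. Füredi, Maximum degree and fractional matchings in uniform hypergraphs, Combinatorica 1 (1981), 155–162.

[10] M. Fürer and H. Yu, Approximating the $k$-set packing problem by local improvements, ISCO 2014.

[11] M. Goemans and D. Williamson, New 3/4-approximation algorithms for the maximum satisfiability problem, SIAM J. Discrete Math. 7 (1994), 656–666.

[12] C. Gomes, R. Regis and D. Shmoys, An improved approximation algorithm for the partial Latin square extension problem, Oper. Res. Lett. 32 (2004), 479–484.

[13] I. Hajirasouliha, H. Jowhari, R. Kumar and R. Sundaram, On completing Latin squares, STACS 2007, 524–535.

[14] A. Hilton, The reconstruction of Latin squares with applications to school timetabling and to experimental design, Math. Programming Stud. 13 (1980), 68–77.

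[15] D. Katz-Rogozhnikov and M. Sviridenko, Planar three-index assignment problem via dependent contention resolution, IBM Research Report RC24942, 2010.

[16] Y. Kawase, B. Roy and M. A. Sanpui, Resource allocation under the Latin square constraint, arXiv:2501.06506, 2025.

[17] S. R. Kumar, A. Russell and R. Sundaram, Approximating Latin square extensions, Algorithmica 24 (1999), 128–138.

[18] T. Thiery and J. Ward, An improved approximation for maximum weighted $k$-set packing, SODA 2023.

[19] W. Tong and Y. Xu, Breaking the $\sqrt3$ barrier for maximum weighted 3-set packing, arXiv:2610.10036, 2026.

[20] C. Wang, D. Yu and W. Yu, A $(3/2+\varepsilon)$-approximation for weighted 3-set packing, arXiv:2611.28541, 2026.

## A Proof of Lemma 6

Let $G_m(r)$ denote the left hand side. As a function of $z=m-1+r$, it is a positive multiple of $z^me^{-z}$. For $z>0$,

$$(z^me^{-z})''=z^{m-2}e^{-z}\bigl((z-m)^2-m\bigr).$$

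Since $|z-m|\le1$, the function $G_m$ is concave on $[0,1]$. It therefore lies below its tangent at any $r_0\in[0,1]$ with $m-1+r_0>0$:

$$G_m(r)\le A_m(r):=G_m(r_0)\left(1+\frac{1-r_0}{m-1+r_0}\,(r-r_0)\right).$$

Both $A_m$ and the claimed bound are affine in $r$. So it suffices to choose $r_0$ with $81A_m(0)\le18+2m$ and $81A_m(1)\le30+2m$. The table gives such a choice for each $m$. Its first two rows use $e^{-7/10}<1/2$ and $e^{-3/8}<0.69$.

| $m$ | $r_0$ | $A_m(r)$ | $81A_m(0)$ is at most | $81A_m(1)$ is at most |
|---|---|---|---|---|
| 1 | $7/10$ | $e^{-7/10}(49+30r)/100$ | $19.845<20$ | $31.995<32$ |
| 2 | $3/8$ | $e^{-3/8}(803+440r)/2048$ | $21.92<22$ | $33.93<34$ |
| 3 | $0$ | $(2/3)^3(1+r/2)$ | $24$ | $36$ |
| 4 | $0$ | $(3/4)^4(1+r/3)$ | $25.63<26$ | $34.18<38$ |
| 5 | $0$ | $(4/5)^5(1+r/4)$ | $26.55<28$ | $33.18<40$ |

This proves the lemma. □

## B Proof of Proposition 1

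We construct an extreme point in which almost all the weight lies on lines carrying three values $1/3$.

### B.1 A regular system of almost full rank

Let $N\ge2$, $H=\mathbb Z_N^2$ and $B=\{(0,0),(1,0),(0,1)\}\subseteq H$. Define

$$Q=\{(i,j,k)\in H^3:i+j+k\in B\}.$$

Each of the $3N^4$ lines of $H^3$ contains exactly three triples of $Q$. We claim that the space of functions $f:Q\to\mathbb C$ that sum to zero on every line has dimension at most $4N^3$.

A triple of $Q$ is determined by $i$, $j$ and $s=i+j+k\in B$. So $f$ has a unique expansion

$$f(i,j,k)=\sum_{\alpha,\beta}c_{\alpha\beta}(s)\,\alpha(i)\beta(j),$$

where $\alpha$ and $\beta$ range over the characters of $H$. The sum of $f$ on the line with $j,k$ fixed is

$$\sum_{\alpha,\beta}\Bigl(\sum_{s\in B}c_{\alpha\beta}(s)\alpha(s)\Bigr)\alpha(-j-k)\beta(j).$$

The pair $(-j-k,j)$ runs over all of $H^2$. Hence these sums all vanish exactly when every inner sum vanishes. The other two directions are treated in the same way. Thus $f$ sums to zero on every line exactly when, for all $\alpha,\beta$,

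$$\sum_{s\in B}c_{\alpha\beta}(s)=\sum_{s\in B}c_{\alpha\beta}(s)\alpha(s)=\sum_{s\in B}c_{\alpha\beta}(s)\beta(s)=0. \tag{8}$$

Write $\alpha_1=\alpha(1,0)$ and $\alpha_2=\alpha(0,1)$, and similarly for $\beta$. The pairs $(\alpha,\beta)$ correspond to the quadruples $(\alpha_1,\alpha_2,\beta_1,\beta_2)$ of $N$-th roots of unity. The determinant of the $3\times3$ system (8) is

$$(\alpha_1-1)(\beta_2-1)-(\alpha_2-1)(\beta_1-1).$$

If it vanishes, then either $\alpha_1=1$ or $\beta_2$ is determined by the other three roots. So at most $2N^3$ of the systems are singular. Each has a solution space of dimension at most two, which proves the claim.

Consequently, we can delete at most $4N^3$ triples from $Q$ so that the remaining set $Q'$ has linearly independent columns in the constraint matrix (2).

### B.2 A gadget that forces the value 1/3

Consider the thirteen triples

$$211,\ 221,\ 222,\ 322,\ 312,\ 112,\ 111,\ 131,\ 133,\ 533,\ 513,\ 413,\ 411.$$

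Each of the twelve consecutive pairs lies on a line that contains no other triple of the list. The triples $211$, $111$ and $411$ lie on one further line. Every other line contains at most one triple of the list.

Require the values to sum to one on each of these thirteen lines. The first twelve equations force the values to alternate between some $z$ and $1-z$. The triples $211$, $111$ and $411$ are in odd positions, so the last equation reads $3z=1$. The unique solution is therefore $1/3,2/3,\dots,2/3,1/3$, and it satisfies (2).

The triple $211$ has value $1/3$ and is alone on the line $(2,1,\cdot)$. We call this triple the *terminal*.

### B.3 The instance

Start with three copies of $H$ as index sets. We will add new indices, and we call a line a *core line* if both of its fixed indices lie in $H$. Give every triple of $Q'$ the value $1/3$.

For each triple of $Q\setminus Q'$ and each of the three core lines through it, attach a copy of the gadget. If the line is $(i,j,\cdot)$, rename the gadget's first index $2$ as $i$ and its second index $1$ as $j$. Replace all its other indices by new ones that no other copy uses. For lines of the other two directions, permute the coordinates accordingly. Give each copy the values from Section B.2. Finally, pad the index sets to a common size and give all other triples the value zero. Call the resulting vector $y$.

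In each copy only the terminal lies on a core line, and it lies on exactly one. So every core line contains exactly three triples of the support, each of value $1/3$. Every other line has a new fixed index, so it misses $Q'$ and meets at most one copy. Hence $y\in P$.

The constraints that are tight at $y$ determine it uniquely. Indeed, the variables outside the support are zero, and the thirteen equations of each copy determine its values. The core lines then determine the values on $Q'$ by linear independence. Thus $y$ is an extreme point.

Give weight one to the triples of the support that lie on core lines of direction $1$, and weight zero to all other triples. There are $N^4$ such lines, so $LP\le N^4$. The solution $y$ attains this value and is therefore optimal.

Consider the rounding in any direction $a$. Each of the $N^4$ core lines of direction $a$ keeps a triple with probability $19/27$, and these lines cover $Q'$. Outside $Q'$, the triples of weight one are at most $4N^3$ terminals, each drawn with probability $1/3$. Therefore

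$$\Phi_a(y)\le\frac{19}{27}N^4+\frac43N^3=\left(\frac{19}{27}+\frac4{3N}\right)LP.$$

Taking $N$ large enough proves the proposition. □
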